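# A Pólya Urn View on the Bayesian Count-Min Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The count-min sketch summarizes a data stream with $N$ hashed arrays of counters. The main theorem of Cai, Mitzenmacher, and Adams states that, under a Dirichlet process prior, the posterior of a token's count is proportional to a product of $N$ single-hash posteriors. That statement is false for $N\ge2$ outside a few degenerate cases, which we list, so it cannot be proved at full strength. We give a one-paragraph derivation of the correct posterior for every $N$, under the original hypotheses, using only exchangeability and the predictive rule. For $N=1$, this is an elementary proof of the published theorem. For general $N$, it yields a corrected product formula with an explicit error bound, and it recovers the published formula as a limit.

## 1 Introduction

Systems that process long streams often need to report how many times a token has occurred without storing the stream. The count-min sketch [6] does so with a small array of counters, at the price of errors caused by hash collisions. Cai et al. [5] proposed to describe these errors by a posterior distribution under a Dirichlet process prior. Their Theorem 2 expresses this posterior as a product with one factor per hash function.

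The single-hash case has been derived in several ways. The original argument restricts the Dirichlet process to a bucket and computes expected block counts of a random partition. Dolera et al. [7] give a rigorous calculation by summing over set partitions. Beraha et al. [2, 3] obtain the same law from results on general random measures.

The passage to several hashes is more doubtful. Dolera et al. [7] state the formula with a prior factor that is missing from [5]. Beraha et al. [3, Sec. 2.3] point out that the product rule relies on an independence between rows of the sketch that does not hold in general.

Here we treat all the hashes at once. We move the query to the front of the stream and label every other token by the rows in which it collides with the query. The labels follow a Pólya urn with finitely many colors, from which the posterior can be read off. Following the first customer's table in a Chinese restaurant process by an urn is a classical device (see Aldous [1] and Pitman [9]). Our contribution is to apply it to collision patterns.

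Section 2 states the published claim and gives a small counterexample. Section 3 derives the exact posterior and determines when the claim agrees with it; the main proof is contained in Section 3.2. Section 4 shows what remains true of the product formula and its point estimate.

## 2 The Count-Min Sketch and the Product Formula

Let $x_1,\dots,x_M$ be tokens in a set $\mathcal V$. We call $x_M$ the *query* and write $m=M-1$. The hash functions $h_1,\dots,h_N:\mathcal V\to[J]$ are *truly random*: given the stream, the values $h_n(v)$, for $n\in[N]$ and the distinct tokens $v$, are independent and uniform on $[J]=\{1,\dots,J\}$. The query's true count and its $N$ counters are

$$\eta=\#\{i\le m: x_i=x_M\},\qquad C_n=\#\{i\le m: h_n(x_i)=h_n(x_M)\}.$$

The count-min estimate is $\min_n C_n$. We write $C=(C_1,\dots,C_N)$ and condition only on values $c$ of positive probability.

For $a\ge0$ and integers $r\ge1$, define

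$$w_a(r)=\frac{a(a+1)\cdots(a+r-1)}{r!},$$

with $w_a(0)=1$ and $w_a(r)=0$ for $r<0$.

Suppose the stream is sampled from a Dirichlet process with concentration $\alpha>0$, and put $\theta=\alpha/J$. The single-hash factor in [5, Eqs. (7)–(9)] is, for $0\le k\le c$,

$$q(k\mid c)=\frac{\theta}{\theta+c}\,\frac{\Gamma(c+1)\,\Gamma(c-k+\theta)}{\Gamma(c-k+1)\,\Gamma(c+\theta)}=\frac{w_\theta(c-k)}{w_{\theta+1}(c)}.\tag{1}$$

The published theorem therefore reads as follows, where $\propto$ always denotes proportionality in $k$.

**Claim** (Cai et al. [5], Theorem 2). *For $0\le k\le\min_n c_n$,*

$$\Pr(\eta=k\mid C=c)\ \propto\ \prod_{n=1}^N w_\theta(c_n-k).\tag{2}$$

Up to normalization, the version stated by Dolera et al. [7] is

$$\Pr(\eta=k\mid C=c)\ \propto\ \Pr(\eta=k)^{1-N}\prod_{n=1}^N w_\theta(c_n-k).\tag{3}$$

**A counterexample with two tokens.** Take $M=N=\alpha=2$, $J=4$, and $c=(1,1)$. The two tokens are equal with probability $\frac1{1+\alpha}=\frac13$. They differ but collide in both rows with probability $\frac23\cdot\frac1{16}=\frac1{24}$. Hence $\Pr(\eta=1\mid C=c)=8/9$. Equation (2) gives weight $1$ to $k=1$ and weight $\theta^2=1/4$ to $k=0$, and so predicts $4/5$.

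## 3 Bayesian Estimates from a Pólya Urn

### 3.1 The Dirichlet Process

As in [5], the tokens are i.i.d. given $H\sim\mathrm{DP}(G,\alpha)$, where the base measure $G$ has no atoms [8]. In particular, they are exchangeable.

The only other fact we use is the predictive rule of Blackwell and MacQueen [4]: given $x_1,\dots,x_i$, the next token has law

$$\frac{\alpha G+\delta_{x_1}+\dots+\delta_{x_i}}{\alpha+i}.$$

That is, it copies each earlier position with probability $1/(\alpha+i)$, and otherwise takes a *fresh* value that has not yet appeared.

### 3.2 Bayesian Point Query: the Exact Distribution

Give each of $x_1,\dots,x_m$ a label. If $x_i=x_M$, its label is $*$. Otherwise its label is the set of rows

$$S=\{n\in[N]:h_n(x_i)=h_n(x_M)\}.$$

Then $\eta$ counts the label $*$. Let $Y_S$ count the label $S$, and put

$$a_*=1,\qquad a_S=\alpha\,(1/J)^{|S|}(1-1/J)^{N-|S|},$$

with $0^0=1$.

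**Lemma 1.** *For nonnegative integers $k$ and $(y_S)_{S\subseteq[N]}$ with $k+\sum_S y_S=m$,*

$$\Pr(\eta=k,\ Y=y)=\frac{1}{w_{\alpha+1}(m)}\prod_{S\subseteq[N]}w_{a_S}(y_S).\tag{4}$$

*Proof.* By exchangeability, we may generate the query first and the other $m$ tokens afterwards, drawing the hash values of a token when it first appears. Suppose that $i$ of the other tokens have been generated and that $t_\ell$ of them have label $\ell$. A copy of one of these tokens inherits its label, a copy of the query gets label $*$, and a fresh token gets label $S$ with probability $a_S/\alpha$. So, given the past, the next label is $\ell$ with probability

$$\frac{a_\ell+t_\ell}{\alpha+1+i}.$$

Multiplying over $i=0,\dots,m-1$, each label sequence with totals $(k,y)$ has probability

$$\frac{k!\,\prod_S y_S!\,w_{a_S}(y_S)}{m!\,w_{\alpha+1}(m)}.$$

There are $m!/(k!\prod_S y_S!)$ such sequences. $\square$

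These probabilities do not involve the query's own hash values, so conditioning on those values as well changes nothing. The single-hash case of the Claim follows at once.

**Proposition 1.** *If $N=1$, then $\Pr(\eta=k\mid C_1=c)=q(k\mid c)$.*

*Proof.* The event $\{\eta=k,\,C_1=c\}$ fixes $Y_{\{1\}}=c-k$ and $Y_\emptyset=m-c$. The only factor of (4) that depends on $k$ is then $w_\theta(c-k)$, which proves (2). Since $w_\theta(r)=w_{\theta+1}(r)-w_{\theta+1}(r-1)$, these weights sum to $w_{\theta+1}(c)$, which gives (1). $\square$

With several hashes, the counters no longer determine $Y$ from $\eta$, so we sum over the possibilities.

**Theorem 1** (Exact posterior). *For all $N,J,M\ge1$ and $\alpha>0$,*

$$\Pr(\eta=k\mid C=c)\ \propto\ \sum_y\ \prod_{S\subseteq[N]}w_{a_S}(y_S),\tag{5}$$

*where $y$ ranges over the nonnegative integer vectors satisfying*

$$\sum_S y_S=m-k\qquad\text{and}\qquad\sum_{S\ni n}y_S=c_n-k\quad\text{for all }n\in[N].$$

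*Proof.* We have $C_n=\eta+\sum_{S\ni n}Y_S$. Summing (4) over the stated vectors therefore gives $\Pr(\eta=k,\,C=c)$. $\square$

### 3.3 When the Product Formula Holds

One value of the counters is enough to separate (5) from both product formulas.

**Proposition 2.** *Equation (2) holds for every attainable $c$ if and only if $N=1$, or $m=0$, or $\alpha=1=\min(J,m)$. Equation (3) fails for every $\alpha>0$ whenever $N,J,m\ge2$.*

*Proof.* The case $N=1$ is Proposition 1, and $m=0$ is trivial. Let $N\ge2$, $m\ge1$, and $p=1/J$.

Take $c=(m,\dots,m)$ and write $r=m-k$. The sum in (5) has one term, with $y_{[N]}=r$ and all other coordinates zero. Also, Proposition 1 with $J=1$ gives the prior $\Pr(\eta=k)\propto w_\alpha(r)$. Thus (5), (2), and (3) assign the respective weights

$$w_{\alpha p^N}(r),\qquad w_{\alpha p}(r)^N,\qquad \frac{w_{\alpha p}(r)^N}{w_\alpha(r)^{N-1}}.$$

All three equal $1$ at $r=0$, so two of them are proportional only if they are equal.

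At $r=2$, equality of the first and third weights says that

$$\frac{1+\alpha p^N}{1+\alpha}=\left(\frac{1+\alpha p}{1+\alpha}\right)^N.$$

For $p<1$, this contradicts the strict convexity of $u\mapsto u^N$ on $(0,\infty)$. So (3) fails when $J,m\ge2$.

At $r=1$, equality of the first and second weights says that $\alpha p^N=\alpha^Np^N$. So (2) requires $\alpha=1$. In that case $w_\alpha(r)=1$, so (2) coincides with (3) and also requires $\min(J,m)=1$.

Conversely, let $\alpha=1$. If $J=1$, then $(m,\dots,m)$ is the only attainable $c$, and all the weights equal $1$. If $m=1$, the weights agree at $c=(1,\dots,1)$. Every other $c$ then has a zero coordinate, and both distributions are concentrated at $k=0$. $\square$

### 3.4 Discussion

**Where the published proof fails.** The proof in [5, Appendix D] first treats the counters as independent given $\eta$. They are independent given the whole stream, but given only $\eta$ they share the unknown multiplicities of the other tokens. The proof then discards $\Pr(\eta=k)^{1-N}$, which depends on $k$ unless $\alpha=1$. Proposition 2 shows that restoring this factor is not enough.

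**Comparison with earlier proofs.** For a single hash, the earlier derivations use the following ingredients.

- Cai et al. [5] use the restriction property of the Dirichlet process and an occupancy integral for the expected number of blocks of each size.
- Dolera et al. [7] expand the law of the sample over set partitions, and evaluate the numerator and denominator of the posterior by beta integrals.
- Beraha et al. [2] specialize an integral formula for Poisson–Kingman priors. They also report a derivation from finite-dimensional properties of the Dirichlet process.
- Beraha et al. [3] restrict the random measure to a bucket, identify a size-biased atom there as $\mathrm{Beta}(1,\theta)$, and integrate a binomial probability against it. This is the shortest earlier route we know.

Section 3.2 needs no restriction theorem, size-biased law, sum over partitions, or integral. For one hash, it multiplies the transition probabilities of a three-color urn, and the same calculation covers every $N$. It also evaluates the hashes at only finitely many tokens, so the buckets of a truly random function need not be treated as measurable sets.

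## 4 Product Formulas for Wide Sketches

The sum in (5) can have many terms. In a wide sketch, however, another token rarely collides with the query in two rows, and one term usually suffices. In this section $J\ge2$, and we write

$$\beta=a_\emptyset=\alpha(1-1/J)^N,\qquad \theta'=a_{\{n\}}=\theta(1-1/J)^{N-1},\qquad |c|=\sum_n c_n.$$

### 4.1 A Corrected Product Formula

Define a distribution on $0\le k\le\min_n c_n$ by

$$Q(k\mid c)\ \propto\ w_\beta\big(m-|c|+(N-1)k\big)\prod_{n=1}^N w_{\theta'}(c_n-k).\tag{6}$$

If all these weights vanish, let $Q(\cdot\mid c)$ be the point mass at $\min_n c_n$. For $N=1$, Equation (6) is exactly (2).

**Theorem 2.** *Let $A$ be the event that $Y_S=0$ whenever $|S|\ge2$. If $\Pr(C=c,\,A)>0$, then $Q(k\mid c)=\Pr(\eta=k\mid C=c,\,A)$. Moreover, in total variation distance,*

$$\mathbb E\,d_{\mathrm{TV}}\big(\Pr(\eta\in\cdot\mid C),\,Q(\cdot\mid C)\big)\le\binom N2\frac{\alpha}{J^2}\log\left(1+\frac m\alpha\right).$$

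*Proof.* On $A$, the values $\eta=k$ and $C=c$ fix $Y_{\{n\}}=c_n-k$ and $Y_\emptyset=m-|c|+(N-1)k$. Lemma 1 gives the first assertion.

The exact posterior is therefore a mixture in which $Q(\cdot\mid C)$ has weight $\Pr(A\mid C)$. The distance is at most $\Pr(A^c\mid C)$, whose expectation is $\Pr(A^c)$.

Generate the query first, as in Lemma 1. If $A$ fails, some fresh token collides with the query in two rows. The $i$th token after the query is fresh with probability $\alpha/(\alpha+i)$, so a union bound gives

$$\Pr(A^c)\le\binom N2\frac1{J^2}\sum_{i=1}^m\frac{\alpha}{\alpha+i}\le\binom N2\frac\alpha{J^2}\log\left(1+\frac m\alpha\right).\qquad\square$$

For example, take $N=4$, $J=12000$, and $m=1467345$, which are sizes used in [5]. Under the Dirichlet process model, the bound is below $0.0025$ for every $\alpha\le J$.

### 4.2 The Published Formula as a Limit

Ting [10] studies Bayesian count estimates as the width of the sketch grows. In our model, such a limit can be computed explicitly.

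**Proposition 3.** *Fix $N$, $\theta>0$, and $c$. Let $J\to\infty$ with $\alpha=\theta J$ and $\alpha/m\to\rho\in[0,\infty)$. Then $\Pr(\eta=k\mid C=c)$ converges to the distribution proportional to*

$$(1+\rho)^{(N-1)k}\prod_{n=1}^N w_\theta(c_n-k).\tag{7}$$

*If $\rho>0$, then also $\liminf\Pr(C=c)>0$.*

*Proof.* In (5), the coordinates $y_S$ with $S\ne\emptyset$ are at most $\max_n c_n$. For large $m$, they range over a fixed finite set, and $y_\emptyset=m-t$ with $t=k+\sum_{S\ne\emptyset}y_S$. Divide (5) by $w_\beta(m)$ and note that

$$\frac{w_\beta(m-t)}{w_\beta(m)}=\prod_{i=0}^{t-1}\frac{m-i}{\beta+m-i-1}\ \longrightarrow\ (1+\rho)^{-t}.$$

We have $a_S\to\theta$ for $|S|=1$ and $a_S\to0$ for $|S|\ge2$. So only the term with $y_{\{n\}}=c_n-k$ for all $n$ survives. It has $t=|c|-(N-1)k$ and a positive limit, and normalizing gives (7).

By (4), $\Pr(C=c)$ is the total of these rescaled weights multiplied by $w_\beta(m)/w_{\alpha+1}(m)$. This ratio is at least $(\beta/(\alpha+1))^m$. Since $\alpha+1-\beta\to1+N\theta$, the lower bound tends to $e^{-(1+N\theta)/\rho}>0$ when $\rho>0$. $\square$

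Thus (2) is correct for every $N$ in the limit with $\rho=0$. When $\rho>0$ and $N\ge2$, its error persists on events whose probability stays bounded away from zero.

### 4.3 Point Estimates

Cai et al. [5, Proposition 2] deduce from (2) that the posterior mode is the count-min estimate when $\alpha<J$. Their monotonicity argument carries over to the corrected formula.

**Proposition 4.** *If $\alpha<J$, and either $N=1$ or $\beta\ge1$, then the unique mode of $Q(\cdot\mid c)$ is $\min_n c_n$.*

*Proof.* For $a>0$ and $r\ge0$, we have $w_a(r+1)/w_a(r)=(a+r)/(1+r)$. Since $\theta'<1$, the product over $n$ in (6) is positive and strictly increasing in $k$. The remaining factor is constant if $N=1$ and nondecreasing if $\beta\ge1$. So the last weight is strictly the largest, unless all weights vanish, in which case the assertion holds by definition. $\square$

For the exact posterior, the condition $\alpha<J$ is not sufficient. Take $\alpha=1$, $J=2$, $m=3$, and $N=20$, with ten counters equal to $1$ and ten equal to $2$. Then $\eta\le1$.

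- With prior probability $1/24$, all four tokens differ, so $\eta=0$. Each counter then equals $1$ with probability $3/8$ and $2$ with probability $3/8$.
- If $\eta=1$, the two remaining tokens must differ from each other, since otherwise every counter is odd. This configuration has prior probability $3/24$. Each counter then equals $1$ with probability $1/4$ and $2$ with probability $1/2$.

The posterior odds of $\eta=0$ against $\eta=1$ are at least $\frac13(9/8)^{10}>1$. The mode is therefore $0$, while the count-min estimate is $1$.

## 5 Conclusions and Future Work

Generating the query first reduces the Bayesian count-min sketch to a finite Pólya urn. This proves the theorem of Cai et al. [5] in every parameter setting where it is true, and gives the exact posterior in all the others. Two questions are left open. One is whether (5) can be evaluated efficiently when $N$ is large. The other is how much more can be learned, with several hashes, by conditioning on the entire array of counters.
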